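# Key Nodes Selection in Sparse Unweighted Networks With Hubs: The Sharp Worst-Case Growth of the Control Cost per Node

Claude

*Autonomous unpublished manuscript*

**Abstract**—A set of nodes may control a network in the algebraic sense and still require a prohibitive amount of energy. In this paper, we determine how large this discrepancy can be. We consider a fixed time horizon and unweighted, or integer-weighted, networks with $N$ nodes and a bounded $\theta$th degree moment, $1\le\theta\le\infty$. An algorithm is proposed that adds at most $\varepsilon N$ nodes to any given controlling set and makes the average control cost per node bounded independently of $N$. Hubs are allowed, and no randomness is assumed. We then determine the worst-case cost per node when $\varepsilon N$ nodes beyond the minimum are available, provided the moment bound is not too small. As $\varepsilon\to0$, it equals $\exp(\varepsilon^{-2-1/(\theta-1)+o(1)})$ for $\theta>1$, and $\exp\exp(\varepsilon^{-2+o(1)})$ when only the mean degree is bounded. The lower bounds are attained by unweighted directed networks built from fast matrix multiplication. The same laws govern the worst-case gap of the convex relaxation of key nodes selection.

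**Index Terms**—Complex networks, control energy, convex relaxation, degree distribution, key node selection.

## I. INTRODUCTION

Power grids, gene circuits, and social systems can be actuated at only some of their nodes. Two questions therefore arise in controlling them. The first is how many nodes make control possible. The second is how many make it affordable.

The first question has been studied extensively. Building on structural controllability [1], the number of driver nodes is related to maximum matchings in [2]. In [3], finding the fewest actuated nodes is shown to be NP-hard, and a greedy rank algorithm is analyzed. Much less is known about the second question. In [4], numerical control is observed to fail in controllable networks until about one fifth of the nodes are actuated. The decrease of energy with the number of drivers is studied in [5]. The closest rigorous results are in [6] (see also [7]), where a fixed fraction of actuated nodes gives size-independent energy in certain networks. The method partitions the network and actuates the boundaries of the parts, so a small fraction suffices only when these boundaries are small. In [8], large energies are attributed to the longest control chain, and a few additional inputs are found numerically to reduce them greatly. A recent survey is [9].

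Ding, Wen, Li, and Chen [10] define key nodes as the $M$ nodes that minimize the average control cost, and locate them by rounding a convex relaxation. Their choice of $M$ is guided by the transition in [4], and their rounding is motivated by degrees and control chains. They also observe that scale-free (SF) networks cost more than Erdős–Rényi (ER) networks of the same mean degree. This leaves open how many nodes beyond controllability are needed, what the cost then is, and how much of it can be caused by hubs.

In this paper, we answer these questions in the worst case, for integer weights and a fixed horizon. Let $N_c$ be the least number of nodes that control the network. The contributions are as follows.

1) In every such network of bounded mean degree, $N_c+\varepsilon N$ nodes achieve a cost per node that is bounded independently of $N$ (Theorem 1). In the presence of hubs, the reason is arithmetic: the statement is false for generic real weights.

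2) We prove matching lower bounds with unweighted directed networks (Theorem 2). If the constant $D$ in the degree condition is at least 11, the worst-case cost per node is as follows.

| Degree condition | Cost per node with $N_c+\varepsilon N$ key nodes |
|---|---|
| bounded maximum degree | $\exp(\varepsilon^{-2+o(1)})$ |
| tail bounded by a power law of exponent $\gamma>2$ | $\exp(\varepsilon^{-2-1/(\gamma-2)+o(1)})$ |
| bounded mean degree | $\exp\exp(\varepsilon^{-2+o(1)})$ |

3) We show that the worst-case gap of the relaxation in [10] follows the same laws. We also identify $N_c$, up to $o(N)$, for locally tree-like networks with a bounded degree moment of order above one.

Several known ideas enter the proofs. Small eigenvalues are counted through an integer determinant, as in Lück's approximation theorem [11]. The finiteness argument for algebraic integers is Kronecker's [12]. Our greedy step resembles the algorithm of [3] and the pinning technique of [13]. The lower bound adapts a family of matrices from [14].

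Section II collects the tools, and Section III formulates the problem. Section IV presents the algorithm and its analysis. Section V constructs the extremal networks. Section VI discusses SF networks, the convex relaxation, and ER networks. Section VII concludes the paper.

## II. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For an index set $S$, the matrix $B_S$ has columns $e_i$, $i\in S$, and $y_S=B_S^Ty$.

### A. Eigenvector Test

*Lemma 1 (Popov–Belevitch–Hautus):* The pair $(A,B_S)$ is controllable if and only if no complex eigenvector of $A^T$ vanishes on $S$.

### B. Row Selection

The following result rests on the sparsification method of [15].

*Lemma 2 [16]:* Let $U\in\mathbb R^{n\times m}$ have orthonormal columns, and let $m<s\le n$. A deterministic polynomial algorithm finds a set $S$ of at most $s$ rows such that

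$$U^TB_SB_S^TU\succeq\Big(\frac{\sqrt s-\sqrt m}{\sqrt s+\sqrt n}\Big)^2I.$$

### C. Rectangular Matrix Multiplication

*Lemma 3 [17], [18]:* For every $\zeta>0$, there are integers $a\ge2$ and $r\ge1$ such that the product of an $a\times a$ matrix and an $a\times r$ matrix has a bilinear algorithm over $\mathbb Q$ with at most $ra^{1+\zeta}$ multiplications.

In terms of the rectangular exponent, this follows from $\omega(1,1,\kappa)-\kappa\to1$ as $\kappa\to\infty$.

## III. PROBLEM FORMULATION

Consider a network with node set $V=\{1,\dots,N\}$ and dynamics

$$\dot x(t)=Ax(t)+B_Su(t),\qquad x(0)=x_0,$$

where $A_{ij}$ is the weight of the edge from $j$ to $i$, and each node of $S$ has its own controller. Fix a horizon $t_f>0$ and let

$$W_S=\int_0^{t_f}e^{-At}B_SB_S^Te^{-A^Tt}\,dt .$$

We call $S$ *controlling* if $(A,B_S)$ is controllable. In this case, the least energy $\int_0^{t_f}\|u\|^2dt$ that steers $x_0$ to the origin is $x_0^TW_S^{-1}x_0$. As in [10], the control cost is

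$$\mathcal E(S)=\operatorname{tr}W_S^{-1},$$

with $\mathcal E(S)=\infty$ if $S$ is not controlling. This is the mean energy when $\mathbb E[x_0x_0^T]=I$. It is also the sum of the least energies for $x_0=e_1,\dots,e_N$. The key nodes problem is

$$\mathcal E^*(M)=\min_{|S|\le M}\mathcal E(S).$$

Define the degree of node $i$ as $k_i=\sum_j(A_{ij}^2+A_{ji}^2)$. In an unweighted network, this is the in-degree plus the out-degree.

*Assumption 1:* The entries of $A$ are integers.

*Assumption 2:* For given $\theta\in[1,\infty]$ and $D\ge2$, we have $(N^{-1}\sum_ik_i^\theta)^{1/\theta}\le D$. For $\theta=\infty$, this means $\max_ik_i\le D$.

For every $\theta$, Assumption 2 implies

$$2\|A\|_F^2=\sum_ik_i\le DN. \tag{1}$$

Let $N_c$ be the least size of a controlling set. The quantity to be determined is

$$\Pi_\theta(\varepsilon)=\sup\frac{\mathcal E^*(N_c+\varepsilon N)}{N},\qquad 0<\varepsilon\le\tfrac12,$$

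where the supremum is over networks of all sizes that satisfy Assumptions 1 and 2. Constants in $O(\cdot)$ may depend on $\theta$, $D$, and $t_f$, but not on $N$, $A$, or $\varepsilon$. We read $1/(\theta-1)$ as zero when $\theta=\infty$.

*Remark 1:* Averaging over $x_0$ is essential when hubs are present. A bidirectional star with $k$ leaves has the eigenvalue $\sqrt k$. Its worst initial state of unit norm therefore needs energy at least $2\sqrt k$, even when $S=V$.

## IV. KEY NODES SELECTION WITH BOUNDED COST PER NODE

In this section, we enlarge a given controlling set in three stages. The hubs are actuated first. Further nodes then shorten the Kalman rank test, and a last group removes its small singular values.

### A. Augmentation Algorithm

Let $d=\lceil2/\varepsilon\rceil$ and

$$\Delta=\begin{cases}\lceil4D/\varepsilon\rceil,&\theta=1,\\ \lceil(8D^\theta/\varepsilon)^{1/(\theta-1)}\rceil,&1<\theta<\infty,\\ \lceil D\rceil,&\theta=\infty.\end{cases}$$

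The hubs form the set $H=\{i:k_i>\Delta\}$. Put $L=V\setminus H$, $n=|L|$, and $F=A_{LL}^T$. Every row and column of $F$ has absolute sum at most $\Delta$. Hence $\|F\|\le\Delta$, and each row has at most $\Delta$ nonzero entries.

Let $A_{\cdot H}$ consist of the columns of $A$ indexed by $H$. For $S\subseteq L$, with $B_S$ now having rows indexed by $L$, define

$$Q=I+A_{\cdot H}^TA_{\cdot H},\qquad C(S)=\begin{bmatrix}B_S^T\\ Q^{-1}A_{LH}^T\end{bmatrix},$$

$$\mathcal U_j(S)=\{y\in\mathbb C^L:(F^ly)_S=0\text{ for }0\le l<j\}.$$

The singular values of $A_{\cdot H}Q^{-1}$ have the form $\sigma/(1+\sigma^2)$. Thus $\|A_{\cdot H}Q^{-1}\|\le1/2$ and $\|C(S)\|\le2$.

---
**Algorithm 1** Augmentation of a Controlling Set

**Input:** $A$, a controlling set $S_0$, and $\varepsilon,\theta,D$.

1. Set $S_1=S_0\cap L$. If $\theta>1$, add all nodes of $L$ that receive an edge from a hub.
2. While some $i\in L$ satisfies $\dim\mathcal U_d(S_1\cup\{i\})=\dim\mathcal U_d(S_1)-d$, add $i$ to $S_1$.
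3. Set $C=C(S_1)$. Find the least $\nu$ for which $G=\sum_{l<\nu}(CF^l)^TCF^l$ is nonsingular.
4. Let $U$ consist of orthonormal eigenvectors for the $m=\lfloor\varepsilon N/16\rfloor$ smallest eigenvalues of $G$. Obtain $S_2$ from Lemma 2 with $s=\lfloor\varepsilon N/4\rfloor$. If $m=0$, set $S_2=\emptyset$.

**Output:** $S=H\cup S_1\cup S_2$.

---

### B. Cost Analysis

Let $\mathcal Q$ be the set of monic integer polynomials of degree less than $d$ whose roots lie in $|z|\le\Delta$. Their coefficients are bounded by $(1+\Delta)^d$, so $|\mathcal Q|\le(6\Delta)^{d^2}$. Let $q$ be the product of all members of $\mathcal Q$. This polynomial does not depend on $N$.

*Lemma 4:* After Step 2, whether or not $S_0$ is controlling, the space $\mathcal U=\mathcal U_{(\Delta+2)d}(S_1)$ is invariant under $F$. Moreover, $q(F)y=0$ for all $y\in\mathcal U$.

*Proof:* See Appendix A.

*Lemma 5:* Let $\|F\|\le\Delta$ with $\Delta\ge1$, let $\|C\|\le2$, and let $0<\sigma\le1$. Suppose that $\sum_{l<\nu}\|CF^ly\|^2\ge\sigma^2\|y\|^2$ for all $y$. Then, for $\tau>0$,

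$$\int_0^\tau t(\tau-t)\|Ce^{-Ft}y\|^2dt\ge e^{-c_\tau(\Delta+\nu\ln\nu+\ln(1/\sigma))}\|y\|^2,$$

where $c_\tau$ depends only on $\tau$.

*Proof:* See Appendix B.

**Theorem 1:** Under Assumptions 1 and 2, for any controlling set $S_0$ and $0<\varepsilon\le1/2$, Algorithm 1 returns $S\supseteq S_0$ with $|S|\le|S_0|+\varepsilon N$ and

$$\ln\frac{\mathcal E(S)}N\le\begin{cases}O(\varepsilon^{-2}),&\theta=\infty,\\ O\big(\varepsilon^{-2-1/(\theta-1)}\ln(1/\varepsilon)\big),&1<\theta<\infty,\\ \exp\big(O(\varepsilon^{-2}\ln(1/\varepsilon))\big),&\theta=1.\end{cases}$$

The algorithm uses a number of arithmetic operations and symmetric eigendecompositions that is polynomial in $N$.

*Proof:* We proceed in four parts.

*1) Number of nodes.* If $\theta=1$, then $|H|\le DN/\Delta\le\varepsilon N/4$. If $1<\theta<\infty$, the hubs and their out-neighbors number at most

$$2\sum_{i\in H}k_i\le2D^\theta N/\Delta^{\theta-1}\le\varepsilon N/4.$$

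If $\theta=\infty$, there are no hubs. Step 2 adds at most $N/d\le\varepsilon N/2$ nodes, and Step 4 adds at most $\varepsilon N/4$. Note also that $n\ge3N/4$, so $m<n$ and $s\le n$.

*2) Length of the rank test.* No eigenvector $y$ of $F$ satisfies $Cy=0$. Otherwise $A_{LH}^Ty=0$, and the extension of $y$ by zero on $H$ would be an eigenvector of $A^T$ vanishing on $S_0$. This contradicts Lemma 1. Hence a vector with $CF^ly=0$ for all $l\ge0$ is zero.

We claim that

$$\nu\le\bar\nu:=\begin{cases}(\Delta+2)d,&\theta>1,\\ d(6\Delta)^{d^2},&\theta=1.\end{cases}\tag{2}$$

Suppose that $CF^ly=0$ for $l<\bar\nu$. Then $y\in\mathcal U$, so by Lemma 4 every $F^ly$ vanishes on $S_1$.

If $\theta>1$, the rows of $A_{LH}^T$ are supported on $S_1$, and thus $CF^ly=0$ for all $l$. If $\theta=1$, we use $q(F)y=0$ and $\deg q\le\bar\nu$. Every $F^ly$ is then a combination of $y,\dots,F^{\bar\nu-1}y$, with the same conclusion. In both cases $y=0$, which proves (2). The Cayley–Hamilton theorem also gives $\nu\le N$, and the operation count follows.

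*3) Conditioning.* Stack $C,CF,\dots,CF^{\nu-1}$ into one matrix. It equals $\Lambda^{-1}K$, where $K$ is an integer matrix of full column rank and $\Lambda=\operatorname{diag}(I,Q,\dots,I,Q)\succeq I$. By interlacing, the compression of $\Lambda^{-2}$ to the range of $K$ has determinant at least $\det\Lambda^{-2}$. Also, $\det(K^TK)\ge1$, and (1) gives $\det Q\le e^{\operatorname{tr}(Q-I)}\le e^{DN/2}$. Therefore,

$$\det G\ge e^{-\nu DN},\qquad\|G\|\le4\nu\Delta^{2\nu}.$$

Let $\delta$ be the smaller of 1 and the $(m+1)$th smallest eigenvalue of $G$. If $\delta<1$, then $\det G\le\delta^{m+1}(4\nu\Delta^{2\nu})^N$. Since $m+1\ge\varepsilon N/16$, we obtain

$$\ln(1/\delta)=O(\varepsilon^{-1}\nu\ln\Delta).$$

Write $y=z+Uc$ with $U^Tz=0$, so that $\delta\|z\|^2\le y^TGy$. If $m\ge1$, then $s\ge4m$ and $s\ge\varepsilon N/8$. Lemma 2 yields

$$\frac{\varepsilon}{128}\|c\|^2\le\|(Uc)_{S_2}\|^2\le2\|y_{S_2}\|^2+2\|z\|^2.$$

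Let $\bar C=C(S_1\cup S_2)$. Both $y^TGy$ and $\|y_{S_2}\|^2$ are at most $\sum_{l<\nu}\|\bar CF^ly\|^2$. Hence, also when $m=0$,

$$\sum_{l<\nu}\|\bar CF^ly\|^2\ge\frac{\varepsilon\delta}{513}\|y\|^2.$$

Put $\tau=t_f/2$. By Lemma 5,

$$\bar W:=\int_0^\tau t(\tau-t)e^{-F^Tt}\bar C^T\bar Ce^{-Ft}dt\succeq e^{-O(\Xi)}I,\tag{3}$$

where $\Xi=\Delta+\nu\ln\nu+\varepsilon^{-1}\nu\ln\Delta$.

*4) Construction of the input.* Since the hubs are actuated, we may prescribe their trajectory and set

$$u_H=\dot x_H-A_{HH}x_H-A_{HL}x_L.\tag{4}$$

Denote the remaining inputs by $u_L$.

During the first half of the horizon, take $u_L=0$ and

$$x_H(t)=(1-t/\tau)e^{-Qt}x_H(0).$$

Since $A_{\cdot H}^TA_{\cdot H}\preceq Q$, we have

$$\int_0^\tau\|A_{\cdot H}x_H\|^2dt\le\tfrac12\|x_0\|^2,\qquad\int_0^\tau\|\dot x_H\|^2dt\le x_H(0)^TQx_H(0)+\tfrac2\tau\|x_0\|^2.\tag{5}$$

Variation of constants and the first inequality give $\|x_L(t)\|\le e^{O(\Delta)}\|x_0\|$. At time $\tau$, we have $x_H=0$. Let $\bar x=x_L(\tau)$.

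For the second half, restart the clock and define

$$\begin{bmatrix}u_L(t)\\ Qx_H(t)\end{bmatrix}=v(t)=-t(\tau-t)\bar Ce^{-Ft}\bar W^{-1}\bar x.$$

Then $x_H$ vanishes at both ends, and $\dot x_L=F^Tx_L+\bar C^Tv$. By the definition of $\bar W$, the state $x_L$ also ends at zero. By (3) and $\|A_{\cdot H}Q^{-1}\|\le1/2$, the vectors $u_L$, $\dot x_H$, $A_{HH}x_H$, and $x_L$ have norm at most $e^{O(\Xi)}\|x_0\|$ during this half.

Now sum the energies over $x_0=e_1,\dots,e_N$. The terms in (5) contribute $O(N)$, since $\operatorname{tr}Q=O(N)$. It remains to treat the last term of (4). Throughout the horizon, $x_L(t)=\Psi(t)x_0$ with $\|\Psi(t)\|\le e^{O(\Xi)}$. Hence

$$\sum_j\|A_{HL}\Psi(t)e_j\|^2\le\|A\|_F^2\|\Psi(t)\|^2\le Ne^{O(\Xi)}.$$

Thus $\mathcal E(S)\le Ne^{O(\Xi)}$. Substituting (2) and the values of $d$ and $\Delta$ completes the proof. ∎

*Remark 2:* Assumption 1 cannot be dropped. Let one hub point to $N-1$ leaves that carry distinct self-loop weights $z_i\in[0,1]$. The mean degree is at most 4, and $N_c=1$. If $S$ omits $\ell+1$ leaves, choose a unit vector $y$ supported on them with $\sum_iz_i^ly_i=0$ for $l<\ell$. Taylor expansion gives $y^TW_Sy=O(N(t_f^\ell/\ell!)^2)$. Even $N/2$ key nodes therefore leave a superexponential cost.

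## V. DETERMINATION OF THE WORST-CASE COST

In this section, we show that the exponents in Theorem 1 are sharp. The network consists of many modules with distinct but nearly equal eigenvalues, all driven by common hubs. Each eigenvalue has multiplicity $R$, so it takes $R$ additional nodes to control its modes within the module. Fast matrix multiplication allows such modules to be small and sparse.

### A. Matrices and Circuits

The following family is a variant of the one in [14].

*Lemma 6:* For every $p\ge2$, there is a family $\mathcal Z$ of $2^{p^2-1}$ matrices in $\{0,1,2,3\}^{2p\times2p}$ with pairwise disjoint spectra. Every eigenvector of every $Z\in\mathcal Z$ has a nonzero first coordinate. In particular, all eigenspaces are one-dimensional.

A *circuit* has input gates of depth zero and further gates of positive depth. Each further gate is a sum, with signs $\pm1$, of at most two distinct gates of smaller depth. Each gate feeds at most two others, and the output gates are distinct.

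*Lemma 7:* Fix $\zeta>0$. For every $p\ge2$, there are positive integers $c$ and $R\le p^{O(1)}$ with the following property. For every $Z\in\mathcal Z$, the map $X\mapsto cZX$ on $2p\times R$ matrices is computed by a circuit with $O(Rp^{1+\zeta}\ln p)$ gates and depth $O(\ln^2p)$. The constants depend only on $\zeta$.

*Proof of Lemmas 6 and 7:* See Appendix C.

### B. Extremal Networks

**Theorem 2:** Fix $\theta\in[1,\infty]$, $t_f>0$, and $\eta>0$. For every sufficiently small $\varepsilon$, there are arbitrarily large unweighted directed networks that satisfy Assumption 2 with $D=11$ and

$$\ln\frac{\mathcal E^*(N_c+\varepsilon N)}N\ge\begin{cases}\varepsilon^{-2-1/(\theta-1)+\eta},&\theta>1,\\ \exp(\varepsilon^{-2+\eta}),&\theta=1.\end{cases}$$

*Proof:* Let $\zeta=\eta/5$, $P=\lfloor1/(16\varepsilon)\rfloor$, and $p=\lfloor P^{1/(1+2\zeta)}\rfloor$. Take the circuits of Lemma 7, and let $h=O(\ln^2p)$ exceed all their depths. Constants in this proof may also depend on $\eta$.

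*1) A signed module.* Fix $Z\in\mathcal Z$. Introduce a variable $y_{g,l}$ for each layer $0\le l<h$ and each gate $g$ of depth at most $l$. For an input gate $g$, let $o(g)$ be the output gate in the same matrix position. Define

$$(F_Zy)_{g,l}=\begin{cases}y_{o(g),h-1},&l=0,\\ y_{g,l-1},&\operatorname{depth}(g)<l,\\ \sum_{g'}\pm y_{g',l-1},&\operatorname{depth}(g)=l\ge1,\end{cases}$$

where the signed sum is the one defining $g$. For each variable whose gate is not an input, also introduce the *check*

$$y_{g,l}-\sum_{g'}\pm y_{g',l}.$$

All checks vanish exactly when each layer $l$ holds the gate values for some input matrix $X_l$. This space is invariant under $F_Z$, which acts on it by

$$(X_0,\dots,X_{h-1})\mapsto(cZX_{h-1},X_0,\dots,X_{h-2}).$$

Its eigenvalues on this space are therefore the numbers $z$ for which $z^h$ is an eigenvalue of $cZ$. By Lemma 6, the corresponding eigenspace is

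$$X_l=z^{h-1-l}w\,\xi^T,\qquad\xi\in\mathbb C^R,\tag{6}$$

where $cZw=z^hw$ and $w_1=1$. Thus $\xi^T$ is the first row of $X_{h-1}$.

*2) Close eigenvalues.* Choose one such eigenvalue $z_Z$ for each $Z$. The rows of $F_Z$ have absolute sum at most 2, so $|z_Z|\le2$. Divide the square $[-2,2]^2$ into $4^{\lfloor p^2/4\rfloor}$ equal squares. One of them contains at least $2^{p^2/2-1}$ of the chosen eigenvalues.

Define an even integer $J$ as follows:

- $J=2$ if $\theta=\infty$;
- $J$ is the largest even integer not exceeding $P^{1/(\theta-1)}$ if $1<\theta<\infty$;
- $J=2^{\lfloor p^2/2\rfloor-1}$ if $\theta=1$.

For small $\varepsilon$, we can select $J$ modules whose chosen eigenvalues $z_1,\dots,z_J$ satisfy

$$|z_j-z_1|\le\varrho:=2^{-p^2/5}.\tag{7}$$

*3) An unweighted network.* We specify the rows of $A^T$. Each variable $y$ of each selected module is represented by two nodes, $y^+$ and $y^-$. A term $+\tilde y$ in the row of $y$ is replaced by $\tilde y^+$ in the row of $y^+$, and by $\tilde y^-$ in the row of $y^-$. For a term $-\tilde y$, the roles of $\tilde y^+$ and $\tilde y^-$ are exchanged. On vectors with $y^-=-y^+$, these rows reproduce $F_Z$.

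Next, add nodes with zero columns in $A^T$, that is, sources of the network. Their rows are as follows.

- For each variable, one source has the row $y^++y^-$.
- For each check, one source has that check as its row, with $+\tilde y$ written as $\tilde y^+$ and $-\tilde y$ as $\tilde y^-$.
- For each $i=1,\dots,R$, one source, called a hub, has as its row the sum over all modules of the node $y^+$ that represents $(X_{h-1})_{1i}$.

All entries of $A$ are 0 or 1. A module with its own sources has $O(Rp^{1+\zeta}\ln^3p)$ nodes, which is at most $RP$ for small $\varepsilon$. Pad it with isolated nodes, also counted as sources, to exactly $RP$ nodes. Then $N=JRP+R$.

The hubs have degree $J$. A variable node has at most two entries in its row. It occurs in the rows of at most three variable nodes, one pair source, three checks, and one hub. All nodes other than hubs thus have degree at most 10. For finite $\theta$,

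$$N^{-1}\sum_ik_i^\theta\le10^\theta+J^{\theta-1}/P\le10^\theta+1\le11^\theta.$$

For $\theta=\infty$, all degrees are at most 10. Hence Assumption 2 holds with $D=11$.

*4) The minimum controlling set.* Let $S_0$ be the set of all sources above. For $i\in S_0$, we have $A^Te_i=0$. By Lemma 1, every controlling set contains $S_0$.

Conversely, suppose that $A^Ty=zy$ and $y$ vanishes on $S_0$. Then all source rows annihilate $y$. Hence $y^-=-y^+$ and all checks vanish, so each nonzero module component has the form (6). The spectra are disjoint, so at most one component is nonzero. The hub rows then give $\xi=0$, and thus $y=0$. Therefore $S_0$ is controlling and $N_c=|S_0|$.

*5) The cost.* Let $S$ be a controlling set with $|S|\le N_c+2\varepsilon N$. Then $|S\setminus S_0|\le4\varepsilon JRP\le JR/4$.

Consider vectors $y$ that vanish on $S_0$, satisfy $y^-=-y^+$, and have the form (6) in module $j$, with eigenvalue $z_j$ and parameter $\xi_j$. They form a space of dimension $JR$. Impose the conditions

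$$y_{S\setminus S_0}=0,\qquad\sum_{j=1}^J(z_j-z_1)^l\xi_j=0\quad(0\le l<J/2).\tag{8}$$

These are at most $3JR/4$ linear conditions, so a solution with $\|y\|=1$ exists.

Along the trajectory $e^{-A^Tt}y$, the component in module $j$ is multiplied by $e^{-z_jt}$. Thus every coordinate in $S$ stays zero, except at the hubs. The vector of hub coordinates starts at zero and has derivative $-\sum_je^{-z_jt}\xi_j$. Expand $e^{-(z_j-z_1)t}$ in a Taylor series. By (7), (8), and $\sum_j\|\xi_j\|\le\sqrt J$,

$$\Big\|\sum_je^{-z_jt}\xi_j\Big\|\le e^{3t}\frac{(\varrho t)^{J/2}}{(J/2)!}\sqrt J\le e^{4t_f}\varrho^{J/2}\sqrt J.$$

It follows that $y^*W_Sy\le t_f^3e^{8t_f}J\varrho^J$. Since $\mathcal E(S)\ge1/(y^*W_Sy)$ and $N\le Jp^{O(1)}$, we obtain, for small $\varepsilon$,

$$\mathcal E(S)/N\ge2\cdot2^{Jp^2/6}.\tag{9}$$

Finally, take any number of disjoint copies of this network. Both $N_c$ and the cost are additive over copies. If the additional nodes form a fraction at most $\varepsilon$ of the union, then at least half of the copies receive a fraction at most $2\varepsilon$. By (9), the cost per node of the union is at least $2^{Jp^2/6}$. Since $p^2$ is at least a constant multiple of $\varepsilon^{-2+4\zeta}$, the choices of $J$ give the stated bounds. ∎

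Combining Theorems 1 and 2 gives the main conclusion.

**Corollary 1:** For fixed $t_f>0$ and $D\ge11$, as $\varepsilon\to0$,

$$\ln\Pi_\theta(\varepsilon)=\varepsilon^{-2-1/(\theta-1)+o(1)}\quad(1<\theta\le\infty),\qquad\ln\ln\Pi_1(\varepsilon)=\varepsilon^{-2+o(1)}.$$

*Remark 3:* In the extremal networks, every node is a source or receives an edge from one. The longest control chain therefore has at most one edge. Hence its length gives no general upper bound on the cost per node, even in unweighted networks of bounded degree.

## VI. APPLICATIONS

### A. Scale-Free Networks

Fix $\gamma>2$ and $D\ge11$. Consider the integer-weighted networks in which, for every $x>0$, at most $N(D/x)^{\gamma-1}$ nodes have degree at least $x$. Their degree moments of every order $\theta<\gamma-1$ are bounded, so Theorem 1 applies for each $\theta\in(1,\gamma-1)$. By Markov's inequality, the class contains the networks of Theorem 2 with $\theta=\gamma-1$. Its worst-case cost per node with $N_c+\varepsilon N$ key nodes is therefore

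$$\exp\big(\varepsilon^{-2-1/(\gamma-2)+o(1)}\big).$$

The exponent of $1/\varepsilon$ equals 3 at the Barabási–Albert value $\gamma=3$ and diverges as $\gamma$ decreases to 2. This is a worst-case counterpart of the comparison between ER and SF networks in [10].

### B. Gap of the Convex Relaxation

The relaxation in [10] is

$$\mathcal E_{\rm rel}(M)=\min\Big\{\operatorname{tr}\Big(\sum_ib_iW_{\{i\}}\Big)^{-1}:0\le b_i\le1,\ \sum_ib_i=M\Big\}.$$

**Corollary 2:** Let $M=\min\{N,N_c+\lfloor\varepsilon N\rfloor\}$. The supremum of $\mathcal E^*(M)/\mathcal E_{\rm rel}(M)$ over all networks satisfying Assumptions 1 and 2 is finite. For $D\ge11$, it obeys the asymptotic laws of Corollary 1.

*Proof:* Monotonicity and the feasible point $b_i=M/N\ge\varepsilon$ give

$$\mathcal E(V)\le\mathcal E_{\rm rel}(M)\le\mathcal E(V)/\varepsilon.$$

It suffices to show that $\mathcal E(V)/N$ lies between two positive constants. Let $W(t)$ be the Gramian of $V$ with horizon $t$. Steering along a straight line gives

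$$\operatorname{tr}W(t)^{-1}\le N/t+\operatorname{tr}A+t\|A\|_F^2/3.$$

Since $|\operatorname{tr}A|\le\|A\|_F^2=O(N)$, this proves the upper bound. Next, $\dot W=I-AW-WA^T$, so

$$\frac d{dt}\ln\det\frac{W(t)}t=\operatorname{tr}W(t)^{-1}-2\operatorname{tr}A-\frac Nt\le O(N),\qquad0<t\le t_f.$$

As $W(t)/t\to I$ for $t\to0$, we obtain $\det W(t_f)\le e^{O(N)}$. The lower bound follows from $\mathcal E(V)\ge N(\det W(t_f))^{-1/N}$. ∎

### C. Locally Tree-Like Networks

A sequence of networks is *locally tree-like* if, for each $\ell$, only $o(N)$ nodes lie on cycles of length at most $\ell$ in the underlying undirected multigraph. Loops and pairs of opposite edges count as cycles.

*Proposition 1:* For a locally tree-like sequence satisfying Assumptions 1 and 2 with fixed $D$ and $\theta>1$, we have $N_c=N-\operatorname{rank}A+o(N)$.

*Proof:* See Appendix D.

*Remark 4:* Unweighted directed ER networks with fixed mean degree satisfy these conditions in probability. For them, the limit of $\operatorname{rank}A/N$ [13] equals the limiting fraction of matched nodes [19]. Hence $N_c/N$ converges to the driver fraction of [2]. With high probability, the optimal cost per node is infinite at every smaller fraction of key nodes and bounded at every larger one. The bound can exceed what machine precision resolves, so this is compatible with the numerical transition in [4].

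## VII. CONCLUSION

In this paper, we showed that in integer-weighted networks of bounded mean degree, any positive fraction of additional nodes turns controllability into a bounded average cost per node over a fixed horizon. We determined the worst-case growth of this cost, up to $o(1)$ in the exponent, for every order of the degree moment. Passing from bounded maximum degree to bounded mean degree costs one further exponential. The extremal networks are directed and specially designed. The sharp growth for undirected networks, and for typical ER and SF networks, remains open.

## APPENDIX A
## PROOF OF LEMMA 4

Write $\mathcal U_j=\mathcal U_j(S_1)$. When Step 2 stops, the $d$ functionals $y\mapsto(F^ly)_i$, $0\le l<d$, are linearly dependent on $\mathcal U_d$ for each $i\in L$. This space has a rational basis. Hence there is a monic $p_i\in\mathbb Q[z]$ of degree less than $d$ with

$$(p_i(F)y)_i=0\qquad\text{for all }y\in\mathcal U_d.$$

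For $i\in S_1$, take $p_i=1$.

Fix $y\in\mathcal U$ and let $y_i(j)=(F^jy)_i$. For $0\le j\le(\Delta+1)d$, we have $F^jy\in\mathcal U_d$. Thus $y_i(\cdot)$ satisfies the recurrence with characteristic polynomial $p_i$ at these shifts. Let $\hat y_i(\cdot)$ solve that recurrence at all shifts, with the same first $\deg p_i$ values. Then $\hat y_i(j)=y_i(j)$ for $j\le(\Delta+1)d$.

The residual

$$\hat y_i(j+1)-\sum_lF_{il}\hat y_l(j)$$

vanishes for $j<(\Delta+1)d$. It satisfies the recurrence with characteristic polynomial $p_i\prod_{l:F_{il}\ne0}p_l$, which is monic of degree less than $(\Delta+1)d$. It therefore vanishes for all $j$. Consequently, $\hat y(j)=F^jy$ for all $j$. Since $\hat y_i\equiv0$ for $i\in S_1$, we obtain $\mathcal U=\bigcap_j\mathcal U_j$, which is invariant.

By invariance, the polynomials $f\in\mathbb Q[z]$ with $(f(F)y)_i=0$ for all $y\in\mathcal U$ form an ideal. This ideal contains $p_i$ and the characteristic polynomial of $F$. Its monic generator thus has degree less than $d$ and roots of modulus at most $\Delta$. By Gauss's lemma, it has integer coefficients. Hence it belongs to $\mathcal Q$ and divides $q$. This holds for every $i$, so $q(F)y=0$. ∎

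## APPENDIX B
## PROOF OF LEMMA 5

Let $\|\cdot\|_\tau$ be the $L^2$ norm on $[0,\tau]$ with weight $t(\tau-t)$. Its orthonormal polynomials are rescaled Jacobi polynomials, whose coefficients grow at most exponentially with the degree. Hence there is $\Gamma=\Gamma(\tau)\ge1$ such that every vector polynomial $\psi=\sum_{l<j}\psi_lt^l$ satisfies

$$\Big(\sum_l\|\psi_l\|^2\Big)^{1/2}\le\Gamma^j\|\psi\|_\tau.$$

Let $\|y\|=1$ and $j\ge\nu$. Let $\psi$ consist of the first $j$ terms of the Taylor series of $Ce^{-Ft}y$. Then

$$\|\psi\|_\tau\ge\frac{\sigma}{\Gamma^j\nu!},\qquad\|Ce^{-Ft}y-\psi\|_\tau\le2\tau^{3/2}e^{\Delta\tau}\Big(\frac{e\Delta\tau}j\Big)^j.$$

Choose the least integer $j\ge\nu$ with $j\ge e^2\Gamma\Delta\tau$ and $e^j\ge4\tau^{3/2}e^{\Delta\tau}\nu!/\sigma$. The second bound is then at most half of the first, so

$$\|Ce^{-Ft}y\|_\tau\ge\frac{\sigma}{2\Gamma^j\nu!}.$$

Since $j$ is at most a $\tau$-dependent multiple of $\Delta+\nu\ln\nu+\ln(1/\sigma)$, the result follows. ∎

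## APPENDIX C
## PROOFS OF LEMMAS 6 AND 7

*Lemma 6.* For a binary $p\times p$ array $(\beta_{ij})$ with $\beta_{p1}=1$, define $Z$ by

$$(Zw)_j=w_{j+1}\quad(1\le j\le p),$$

$$(Zw)_{p+i}=2w_{p+i+1}+3\sum_{j=1}^p\beta_{ij}w_j\quad(1\le i\le p),$$

where $w_{2p+1}=0$. The equation $Zw=zw$ determines $w_2,\dots,w_{2p}$ successively from $w_1$. Thus $w_1\ne0$ for every eigenvector. The last equation becomes

$$z^{2p}-3\sum_{i,j=1}^p2^{i-1}\beta_{ij}z^{p-i+j-1}=0.$$

The constant term is $-3\cdot2^{p-1}$, so this polynomial is irreducible by Eisenstein's criterion at 3. After division by $-3$, the binary expansions of its nonleading coefficients recover the array. Different arrays therefore give different monic irreducible polynomials, which have no common root. ∎

*Lemma 7.* Clear denominators in the algorithm of Lemma 3. This gives integer matrices $T_1,T_2,T_3$ and an integer $c_0\ge1$ such that, with matrices written as vectors,

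$$c_0\,ZX=T_3\operatorname{diag}(T_1Z)\,T_2X$$

for all $Z$ of size $a\times a$ and $X$ of size $a\times r$. Both dimensions of $T_2$ and of $T_3$ are at most $ra^{1+\zeta}$.

Let $j$ be least with $a^j\ge2p$. Put $R=r^j$ and $c=c_0^j$, and pad $Z\in\mathcal Z$ and $X$ with zeros. The $j$th tensor power of the identity gives

$$c\,ZX=T_3^{\otimes j}\operatorname{diag}(T_1^{\otimes j}Z)\,T_2^{\otimes j}X.$$

As in Yates's algorithm, $T_2^{\otimes j}$ is a product of $j$ matrices of the form $I\otimes T_2\otimes I$, and likewise for $T_3$. Each factor has at most $(ra^{1+\zeta})^j=O(Rp^{1+\zeta})$ rows, and each row requires $O(1)$ gates. The diagonal entries are integers of magnitude at most $e^{O(j)}$. Multiplication by each requires $O(j)$ gates, by doubling and adding.

We thus use $O(Rp^{1+\zeta}\ln p)$ gates and depth $O(\ln p)$. Finally, insert binary trees of copy gates so that every use of a value, including use as an output, has its own copy. This enforces the restrictions in the definition of a circuit. It multiplies the size by $O(1)$ and the depth by $O(\ln p)$. ∎

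## APPENDIX D
## PROOF OF PROPOSITION 1

Lemma 1 gives $N_c\ge\dim\ker A^T$. For the converse, fix $\varepsilon$ and run Steps 1 and 2 with $S_0=\emptyset$. Then $|H\cup S_1|\le\varepsilon N$.

An eigenvector of $A^T$ that vanishes on $H\cup S_1$ restricts to an eigenvector of $F$ in $\mathcal U$. By Lemma 4, its eigenvalue is a root of $q$. Any subspace of dimension $j$ restricts injectively to some $j$ coordinates. Adding such coordinates for each root gives

$$N_c\le\varepsilon N+\dim\ker A^T+\sum_{\lambda\ne0,\ q(\lambda)=0}\dim\ker(F-\lambda I).$$

Since $q$ does not depend on $N$ and $\varepsilon$ is arbitrary, it suffices to show that each term of the sum is $o(N)$.

Let $\mu_\phi$ be the empirical eigenvalue distribution of $(e^{\mathrm i\phi}F-\lambda I)^*(e^{\mathrm i\phi}F-\lambda I)$. It is supported in $[0,4\Delta^2]$. Its moments depend on $\phi$ only through closed walks with unequal numbers of forward and backward steps. Such walks contain a cycle. As $F$ has bounded degree, there are $o(N)$ of them of each fixed length. By polynomial approximation, for every fixed $\delta\in(0,1)$,

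$$\int\ln(\delta+x)\,d\mu_\phi=\int\ln(\delta+x)\,d\mu_0+o(1)$$

uniformly in $\phi$. Jensen's formula shows that the mean over $\phi$ of $\int\ln x\,d\mu_\phi$ is at least $2\ln|\lambda|$. Therefore,

$$\mu_0(\{0\})\ln(1/\delta)\le\ln(1+4\Delta^2)-2\ln|\lambda|+o(1).$$

Letting $N\to\infty$ and then $\delta\to0$ gives $\mu_0(\{0\})\to0$, as required. ∎
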